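\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NR}{\mathrm{Nash\text{-}Regret}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{No-regret Guarantee Implies Convergence to Nash Equilibrium\\ for Short-memory Learners in (Markov) Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for potential games usually receive two separate analyses, one for individual regret and one for convergence to Nash equilibrium. We show that for learners with short memory, the first guarantee implies the second. Suppose that each of $n$ players moves her mixed strategy by at most $\eta$ per round and has regret $O(1/\eta+\sigma k)$ over $k$ rounds from every internal state. Suppose also that her current strategy determines her response to the next $1/\eta$ rounds up to an error $\sigma$. Then in every potential game the expected Nash regret is $O(n^2(\sigma+1/(\eta T))^{1/4}T)$. The algorithms are otherwise arbitrary, may differ between players, and may use bandit feedback. The exponent $1/4$ is optimal in both parameters. The threshold on memory is also sharp: recalling $o(1/\eta)$ past rounds preserves convergence, while recalling $16/\eta$ rounds can prevent it forever. The implication extends to Markov potential games when one such learner is placed at each state. We also show that the Frank-Wolfe method of Dong, Wang and Yu, which was proposed as having both guarantees, can suffer linear regret.
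\end{abstract}

\section{Introduction}

A Nash equilibrium is a convincing prediction only if selfish players can reach it by reasonable behavior. Potential games \citep{monderer1996} are the standard setting in which to expect this, since every unilateral improvement lowers one common function. The standard requirement for reasonable behavior is small regret against arbitrary opponents.

Small regret alone does not bring play to a Nash equilibrium, even in potential games \citep{kleinberg2009}. A line of work has therefore looked for algorithms that have both properties \citep{cui2022,panageas2023,dadi2024,dong2024}. These works fix an update rule and derive convergence from its formula. Their conclusions apply when all players adopt that rule, and leave open what happens when each player chooses a no-regret algorithm for her own reasons.

Our starting point is the algorithm of \citet{dong2024}. It has two time scales: the strategy moves with a small step size $\eta$, and all other information is kept in a gradient estimate that is forgotten in far fewer than $1/\eta$ rounds. We ask how the two guarantees are related across \emph{all} learners with this kind of short memory. The difficulty is that a regret bound does not say in which direction a learner moves. Over $1/\eta$ rounds it permits regret of order $1/\eta$, which is no restriction at all, and over longer periods the opponents can change completely.

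In this work, we prove that for such learners convergence is a consequence of the regret guarantee. Table~\ref{table} places this result among earlier ones. Our contributions are as follows.
\begin{itemize}
\item Any collection of short-memory no-regret learners has small Nash regret in every potential game, at a polynomial rate (Theorem~\ref{thm:main}). The proof does not inspect or modify the algorithms.
\item Both exponents in this rate are optimal for the class (Theorem~\ref{thm:lower}), and the implication breaks down when the length of memory reaches the order of $1/\eta$ (Theorem~\ref{thm:recall}).
\item The implication extends to Markov potential games under the usual coverage condition (Theorem~\ref{thm:mpg}).
\item The individual regret bound claimed by \citet{dong2024} for potential games is false (Proposition~\ref{prop:fw}). In Markov potential games, no algorithm with slowly changing policies has sublinear regret against adaptive opponents (Proposition~\ref{prop:mpg}).
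\end{itemize}

\begin{table}[t]
\centering\small
\caption{Convergence guarantees in potential and congestion games. The last column gives the dependence on $1/\epsilon$ of the time to reach an $\epsilon$-approximate Nash equilibrium. In the last row we take $\eta$ and $\sigma$ polynomially small in $\epsilon$.}\label{table}
\begin{tabular}{lp{5.2cm}ll}
\toprule
 & Learners covered & Feedback & Rounds\\\midrule
\citet{panageas2023} & One projected gradient method & Semi-bandit & Polynomial\\
\citet{dadi2024} & One projected gradient method & Bandit & Polynomial\\
\citet{dong2024} & One Frank-Wolfe method & Bandit & Polynomial\\
\citet{anag2022} & Mirror descent with smooth regularizers & Exact & Polynomial\\
\citet{anag2026} & Any no-regret algorithms, made lazy and alternating & Exact & $\exp(O(\epsilon^{-2}))$\\\midrule
\textbf{This paper} & Any short-memory no-regret learners, unmodified & Exact or bandit & Polynomial\\\bottomrule
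\end{tabular}
\end{table}

\section{Related Works}

\paragraph{Potential game and congestion game}
In nonatomic routing games the potential is convex, and all no-regret dynamics approach equilibrium \citep{blum2010}. In finite potential games, positive results have concerned particular families. Examples are exponential weights \citep{kleinberg2009,heliou2017}, mirror descent \citep{anag2022}, regret matching$^+$ \citep{dewasurendra2026}, and the bandit methods in Table~\ref{table}. The closest result to ours is that of \citet{anag2026}. They let players update in turn and accept a proposed strategy only if it is an $\epsilon$-improvement, so that descent of the potential is enforced by the protocol. Any no-regret algorithms then converge in exponential time. They also show that follow-the-regularized-leader can need exponential time. To our knowledge, no earlier result derives a polynomial rate for unmodified simultaneous play without assuming a form of the update.

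\paragraph{Regret and the shape of a learning rule}
Our key lemma is an integrated form of positive correlation, which evolutionary game theory imposes as an assumption \citep{sandholm2001}. Its proof uses a storage function, in the spirit of the passivity view of regret of \citet{cheung2021}. \citet{abdelraouf2025} give examples of evolutionary dynamics without finite regret. \citet{soleymani2026} use adversaries that repeat a loop to identify the deviations against which mirror descent has no regret. \citet{cai2024} show that a lack of forgetfulness, in a different sense, slows convergence in zero-sum games. Our passage from regret on intervals to per-round optimality follows the batching argument of \citet{besbes2015}.

\paragraph{Markov potential game}
Rates for particular algorithms were obtained by \citet{leonardos2022}, \citet{song2022}, \citet{ding2022}, \citet{dong2024} and \citet{etesami2026}. Regret against arbitrary opponents in Markov games is known to be exponentially hard in the horizon \citep{tian2021,liu2022}. Proposition~\ref{prop:mpg} is an elementary relative of these lower bounds, in a game of constant size.

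\section{No-regret Learning for Potential Games}

We first define the games and the class of learners, and then state the results. Full proofs are in the appendix.

\subsection{Potential Games}

There are $n$ players. Player $i$ has a finite action set $\mathcal A_i$ and a cost function $c_i:\prod_j\mathcal A_j\to[0,1]$, extended multilinearly to mixed profiles $\pi$. The game is a \emph{potential game} if there is a function $\Phi$ such that
\[
c_i(\pi_i,\pi_{-i})-c_i(\pi_i',\pi_{-i})=\Phi(\pi_i,\pi_{-i})-\Phi(\pi_i',\pi_{-i})
\]
for all $i,\pi,\pi_i'$. We write $\|x-x'\|=\frac12\|x-x'\|_1$ for the total variation distance between mixed strategies. Thus $|\ip{C}{x-x'}|\le\|x-x'\|$ whenever the entries of $C$ lie in $[0,1]$.

\paragraph{Learning protocol}
A \emph{learner} with $m$ actions consists of an arbitrary measurable state space, a map $z\mapsto\pi(z)$ from states to mixed strategies, and an update
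\[
z^{t+1}=U(z^t,C^t,\omega^t).
\]
Here $C^t\in[0,1]^m$ is the cost vector and the seeds $\omega^t$ are i.i.d. The strategy played is $\pi^t=\pi(z^t)$. A \emph{bandit learner} uses its seed to draw $a^t\sim\pi^t$, and its update reads only the entry $C^t(a^t)$. An \emph{environment} chooses $C^t$ as a function of the earlier seeds and of its own independent randomness.

In a game, all players update simultaneously. We assume that $C_i^t$ is a function of the past and of fresh randomness other than $\omega_i^t$, with conditional mean $c_i(\cdot,\pi^t_{-i})$ given the past. This covers \emph{exact feedback}, where $C_i^t=c_i(\cdot,\pi_{-i}^t)$. It also covers stochastic costs with bandit feedback, where $C_i^t(a)$ is the random cost of $a$ against the actions drawn by the others.

\paragraph{Solution concepts}
The \emph{Nash gap} of $\pi$ is $\max_i\big(c_i(\pi)-\min_{q}c_i(q,\pi_{-i})\big)$. A profile is an $\epsilon$-approximate Nash equilibrium if its gap is at most $\epsilon$. The sum of the gaps of $\pi^1,\dots,\pi^T$ is denoted by $\NR(T)$.

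\subsection{Learners and analysis for Potential Games}

\begin{defn}[Short-memory no-regret learner]\label{def:learner}
Let $0<\eta\le\sigma$ and $B\ge1$. A learner is an \emph{$(\eta,B,\sigma)$-learner} if there is $\delta\in(0,\sigma/3]$ such that the following hold in every environment.
\begin{itemize}
\item[(S)] \emph{Speed.} For every $z$ and $C$, we have $\E_\omega\|\pi(U(z,C,\omega))-\pi(z)\|\le\eta$.
\item[(R)] \emph{Regret.} From every initial state, for every $k$ and every mixed strategy $q$,
\[
\E\sum_{t=0}^{k-1}\ip{C^t}{\pi^t-q}\le \frac B\eta+\delta k .
\]
\item[(M)] \emph{Memory.} Start two copies at any states $z,\hat z$ with $\|\pi(z)-\pi(\hat z)\|\le3\delta$, and give them the same costs and seeds. Then $\E\|\pi^t-\hat\pi^t\|\le\sigma$ for all $t\le1/\eta$.
\end{itemize}
\end{defn}

Condition (S) fixes the time scale, and (R) is the usual form of a regret bound with constant step size. Condition (M) says that whatever the learner stores, beyond the approximate value of its strategy, has little effect on that time scale. None of the conditions refers to a game, a regularizer or a direction of motion. They do not force convergence in general games: projected gradient descent satisfies them and cycles in matching pennies.

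\begin{thm}[No regret implies Nash convergence]\label{thm:main}
In any $n$-player potential game, let each player run any $(\eta,B,\sigma)$-learner from any initial state. Then for every $T\ge1$,
\[
\E[\NR(T)]\le 61\,n^2\sqrt B\,\Big(\sigma+\frac1{\eta T}\Big)^{1/4}\,T .
\]
\end{thm}

\begin{rem}
The initial states are arbitrary, so the bound holds on every interval of $T$ rounds. The number of actions enters only through the parameters of the learners. It is natural that (R) is required from every state. Follow-the-regularized-leader has its guarantee from its initialization, and can be exponentially slow \citep{anag2026}.
\end{rem}

\begin{rem}\label{rem:examples}
Appendix~\ref{app:examples} verifies Definition~\ref{def:learner} for two examples. One is projected gradient descent with a recursive gradient estimate. The other is bandit exponential weights with fixed share, which needs no projection. With the tuning that gives regret $O(\sqrt{mT}\log(mT))$, Theorem~\ref{thm:main} bounds its Nash regret by $\widetilde O(n^2m^{1/8}T^{7/8})$.
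\end{rem}

An analysis tailored to one algorithm can give a smaller Nash regret. For the class as a whole, the exponents cannot be improved.

\begin{thm}[Optimality of the exponents]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every sufficiently large integer $\ell$ and every $\sigma\in(0,\ell^{-2}]$, there are an identical-interest game with $n=O(\log\ell)$ two-action players, a value $\eta>0$, and $(\eta,250n^2,\sigma)$-learners with exact feedback and suitable initial states, such that:
\begin{itemize}
\item[(a)] $\E[\NR(T)]\ge c\,n^{-1}\ell^{-1/2}\,T$ for some $T$ with $\eta T\ge\ell^2$;
\item[(b)] if $\sigma=\ell^{-2}$, then $\liminf_{T\to\infty}\E[\NR(T)]/T\ge c\,n^{-3}\sigma^{1/4}$.
\end{itemize}
Consequently, a bound $\mathrm{poly}(n,B)\,(\sigma^a+(\eta T)^{-b})\,T$ with $a,b>0$ holds for all potential games and all such learners only if $a\le1/4$ and $b\le1/4$.
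\end{thm}

We next determine how long the memory may be. Say that a learner has \emph{recall $h$} if its state is its strategy together with the last $h-1$ cost vectors, and
\[
\pi^{t+1}=F(\pi^t,C^{t-h+1},\dots,C^t),\qquad \|\pi^{t+1}-\pi^t\|\le\eta,
\]
where $F$ is $(1+\eta)$-Lipschitz in its first argument. The dependence on the costs is arbitrary.

\begin{thm}[Threshold on memory]\label{thm:recall}
\leavevmode
\begin{itemize}
\item[(a)] If all players in a potential game have recall $h$ and satisfy (R), then
\[
\E[\NR(T)]=O\Big(n^2\sqrt B\,\big(\delta+h\eta+\tfrac1{\eta T}\big)^{1/4}T\Big).
\]
\item[(b)] For every integer $1/\eta\ge8$, there is a learner with recall $16/\eta$ that satisfies (R) with $B=17$ and $\delta=\eta$, and has the following property. Two suitably initialized copies, playing a $2\times2$ coordination game with exact feedback, have $\liminf_T\NR(T)/T\ge1/1400$.
\end{itemize}
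\end{thm}

\paragraph{The Frank-Wolfe method}
\citet{dong2024} state an $O(T^{4/5})$ bound on the individual regret of their Algorithm~1. The recursion in their proof evaluates two consecutive strategies against the same opponent profile. The induction then uses it as though the opponents had also advanced by one round. This step cannot be repaired.

\begin{prop}\label{prop:fw}
Run Algorithm~1 of \citet{dong2024}, with the parameters of their individual regret theorem, in the $2\times2$ coordination game. For all large $T$, there is a fixed sequence of opponent strategies against which its expected regret is at least $T/100$.
\end{prop}

This proposition does not concern their Nash regret bounds. We now outline the two main proofs.

\begin{proof}[Proof outline of Theorem~\ref{thm:main}]
The key lemma says that a short-memory no-regret learner does essentially at least as well as the strategy it has just left. Moreover, the farther it moves, the more it must have gained.

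\begin{lem}[Anchoring]\label{lem:anchor}
For an $(\eta,B,\sigma)$-learner, every initial state, every environment and every $k\le1/\eta$,
\[
\E\sum_{t=0}^{k-1}\ip{C^t}{\pi^t-\pi^0}+\frac1{4\eta}\,\E\|\pi^k-\pi^0\|^2\le\frac{3\sigma}\eta .
\]
\end{lem}

The term $B/\eta$ of (R) has disappeared, so the inequality is informative on short windows. To prove it, suppose that some environment violates it. An adversary can push the learner back to $\pi^0$, and every round spent doing so adds to the regret against $\pi^0$. By (M), the violation can then be replayed. Repeating these two steps contradicts (R).

Summed over the players, Lemma~\ref{lem:anchor} shows that movement is paid for by a decrease of the potential. Hence the profile is nearly constant on most long windows. On such a window, (R) forces every player to be close to a best response.
\end{proof}

\begin{proof}[Proof outline of Theorem~\ref{thm:lower}]
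Two teams descend two copies of a path of length $\ell$ and slope $1/\ell$, which takes about $\ell^2/\eta$ rounds. The second team moves at a slightly uneven pace, so the difference between the teams oscillates with amplitude of order $\ell^{-1/2}$. The best action of an observer depends on the sign of this difference, which changes just too quickly for her to follow. A last player occasionally restarts and sends both teams back to the beginning.
\end{proof}

\section{No-regret Learning for Markov Potential Games}

We use the episodic model of \citet{dong2024}. There are $S$ states and an initial distribution $\mu_0$. At each step the players choose actions and incur costs in $[0,1]$. The episode then stops with probability at least $\kappa>0$, and otherwise moves to a random next state. Both events may depend on the state and the joint action.

\paragraph{Value function and potential function}
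For a profile $\pi$ of stationary policies, let $V_i^\pi$ be the expected total cost of player $i$ from $\mu_0$, and let $d^\pi(s)$ be the expected number of visits to $s$. The game is a \emph{Markov potential game} if
\[
V_i^{\pi}-V_i^{\pi_i',\pi_{-i}}=\Phi(\pi)-\Phi(\pi_i',\pi_{-i})
\]
for some function $\Phi$ and all $i,\pi,\pi_i'$. Nash regret and regret are defined with $V_i$ in place of $c_i$. We write $D_\infty=\max_{\pi,s}d^\pi(s)/\mu_0(s)$ for the distribution mismatch coefficient.

\paragraph{Regret of an individual player}
A direct analogue of Theorem~\ref{thm:main} would assume a slowly moving learner with small regret against all policies. There is no such learner.

\begin{prop}\label{prop:mpg}
There is a two-player, two-state, two-action identical-interest game with $\kappa=1/2$ in which an opponent who sees the learner's past policies forces expected regret at least
\[
\frac T8-1-\frac12\,\E\sum_{t=2}^T\sum_s\|\pi^t(s)-\pi^{t-1}(s)\| .
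\]
\end{prop}

The sum is $O(T^{1/5})$ for Algorithm~2 of \citet{dong2024}, so that algorithm has linear regret against such an opponent. We therefore impose the regret hypothesis state by state.

\subsection{Algorithm for Markov potential game}

Player $i$ keeps one bandit learner for each state $s$, and uses its strategy as $\pi_i^t(s)$. Let $H=\lceil\kappa^{-1}\ln(3/\sigma)\rceil$. In each episode she proceeds as follows.
\begin{enumerate}
\item She draws $h_i$ uniformly from $\{0,\dots,H-1\}$.
\item At step $h_i$, if it is reached, she plays the action drawn by the learner of the current state. At every other step she samples from $\pi_i^t$ with fresh randomness.
\item To the learner used at step $h_i$, she reports her total cost in steps $h_i,\dots,h_i+H-1$, divided by $H$. To all her other learners she reports zero.
\end{enumerate}

\begin{thm}[Nash regret for Markov potential game]\label{thm:mpg}
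Let $\sigma\le1$, and let all players follow this procedure with any $(\eta,B,\sigma)$ bandit learners. Then in every Markov potential game,
\[
\E[\NR(T)]=O\Big(\frac{D_\infty n^2S^2\ln^2(3/\sigma)}{\kappa^3}\,\sqrt B\,\Big(\sigma+\frac1{\eta T}\Big)^{1/4}T\Big).
\]
\end{thm}

\begin{rem}
The players need not know $D_\infty$, observe one another's actions, or take turns. Different states may use different algorithms.
\end{rem}

\section{Conclusion}

For learners with short memory, a regret guarantee against arbitrary opponents already implies approximate Nash equilibrium play in potential games. We determined the optimal exponents of this implication and the order of the memory length at which it fails. Our guarantees hold in expectation and on average over time. We have not optimized the dependence on $n$ and $B$. Theorem~\ref{thm:lower} uses logarithmically many players, and the best exponents for a fixed game remain open.

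\appendix

\section{Analysis for potential game}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove a slightly more general statement, which is reused for Markov games. Consider $N$ learners, and write
\[
\Delta(\pi,\pi')=\sum_j\|\pi_j-\pi_j'\|,\qquad |\pi-\pi'|^2=\sum_j\|\pi_j-\pi'_j\|^2 ,
\]
so that $\Delta(\pi,\pi')^2\le N|\pi-\pi'|^2$. Let $\Psi$ be a continuously differentiable function of the profile, whose derivative at $\pi$ in the direction $\pi'-\pi$ is $\sum_j\ip{g_j(\pi)}{\pi_j'-\pi_j}$. Assume that the entries of each $g_j$ lie in $[0,1]$, and that for some $L\ge1$,
\begin{equation}\label{eq:lip}
\|g_j(\pi)-g_j(\pi')\|_\infty\le L\,\Delta(\pi,\pi').
\end{equation}
Define $G_j(\pi)=\max_q\ip{g_j(\pi)}{\pi_j-q}\in[0,1]$.

\begin{prop}\label{prop:general}
Let all $N$ learners be $(\eta,B,\sigma)$-learners. Suppose that $C_j^t$ is a function of the past and of fresh randomness other than $\omega_j^t$, and that its conditional mean is within $\sigma$ of $g_j(\pi^t)$ in each entry. Put $\theta=\sigma+1/(\eta T)$. Then for every $j$,
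\[
\frac1T\sum_{s=1}^T\E\,G_j(\pi^s)\le61\,LN\sqrt B\,\theta^{1/4}.
\]
\end{prop}

Theorem~\ref{thm:main} is the case $N=n$, $\Psi=\Phi$, $g_j(\pi)=c_j(\cdot,\pi_{-j})$ and $L=1$, since the Nash gap is at most $\sum_jG_j$.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
If $\theta>1$ or $\eta>1/(8LN)$, the right side exceeds $1$, because $\theta\ge\eta$. So assume neither holds. Put $w=\lfloor1/(8LN\eta)\rfloor$, and note that $w\ge1/(16LN\eta)$.

Let the process continue beyond round $T$. Conditionally on the history before any round $s$, the rest of the system is an environment for learner $j$. Hence Lemma~\ref{lem:anchor} and (R) apply from round $s$ onward.

\emph{Step 1: the profile moves little on short windows.} Let $k\le w$. In Lemma~\ref{lem:anchor}, replacing the cost vector by $g_j$ changes the expectation by at most $2\sigma$ per round. Summing over $j$ gives
\begin{equation}\label{eq:sumanchor}
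\sum_{t<k}\E\sum_j\ip{g_j(\pi^{s+t})}{\pi_j^{s+t}-\pi_j^s}+\frac{\E|\pi^{s+k}-\pi^s|^2}{4\eta}\le\frac{5N\sigma}\eta .
\end{equation}
Integrating \eqref{eq:lip} along the segment from $\pi$ to $\pi'$ gives
\begin{equation}\label{eq:smooth}
\sum_j\ip{g_j(\pi')}{\pi'_j-\pi_j}\ge\Psi(\pi')-\Psi(\pi)-LN|\pi'-\pi|^2 .
\end{equation}

Let $I$ be any set of $T$ consecutive rounds, and put $u_k=\frac1T\sum_{s\in I}\E|\pi^{s+k}-\pi^s|^2$. Any two values of $\Psi$ differ by at most $N$, so telescoping gives
\[
\sum_{s\in I}\big(\Psi(\pi^{s+t})-\Psi(\pi^s)\big)\ge-tN.
\]
Averaging \eqref{eq:sumanchor} over $s\in I$ and using \eqref{eq:smooth}, we obtain
\[
\frac{u_k}{4\eta}\le\frac{Nk^2}{2T}+LN\sum_{t<k}u_t+\frac{5N\sigma}\eta .
\]
Let $u=\max_{k\le w}u_k$. The middle term is at most $u/(8\eta)$, so
\[
u\le\frac{4N\eta w^2}T+40N\sigma\le40N\theta .
\]

\emph{Step 2: long windows.} Let $J\ge1$ be an integer and $t\le Jw$. Split a lag of $t$ rounds into at most $J$ lags of at most $w$ rounds. Step~1 holds for every $I$, so the triangle and Cauchy-Schwarz inequalities give
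\begin{equation}\label{eq:drift}
\frac1T\sum_{s=1}^T\E\,\Delta(\pi^{s+t},\pi^s)\le J\sqrt{40N^2\theta}\le7NJ\sqrt\theta .
\end{equation}

\emph{Step 3: best responses.} Let $q^s$ be a pure strategy attaining the maximum in $G_j(\pi^s)$. By \eqref{eq:lip},
\[
G_j(\pi^s)\le\ip{g_j(\pi^{s+t})}{\pi_j^{s+t}-q^s}+3L\,\Delta(\pi^{s+t},\pi^s).
\]
Average this over $t<Jw$. The comparator $q^s$ is determined before round $s$. So (R) bounds the expected average of the first term by
\[
\frac{B}{\eta Jw}+\delta+2\sigma\le\frac{16LNB}J+3\theta.
\]
Averaging over $s$ and using \eqref{eq:drift},
\[
\frac1T\sum_{s=1}^T\E\,G_j(\pi^s)\le\frac{16LNB}J+3\theta+21LNJ\sqrt\theta .
\]
Take $J=\lceil\sqrt B\theta^{-1/4}\rceil\le2\sqrt B\theta^{-1/4}$. The three terms are then at most $16$, $3$ and $42$ times $LN\sqrt B\theta^{1/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchor}}

Fix a state $z$, an environment $\mathcal E$ and $1\le k\le1/\eta$. Let $p=\pi(z)$, let $A$ be the left side of the lemma, and suppose that $A>3\sigma/\eta$. We construct an environment that violates (R).

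Start the learner at $z$, denote its strategies in the new environment by $\hat\pi^t$, and put
\[
D_t=\|\hat\pi^t-p\|,\qquad W_t=\sum_{s<t}\big(\ip{C^s}{\hat\pi^s-p}-\delta\big)+\frac{D_t^2}{4\eta}.
\]
By (R), $\E W_t\le(B+1)/\eta$ for all $t$. The environment works in phases. A phase starting at round $t$ has one of two types.

\emph{Steering, if $D_t>3\delta$.} The phase lasts one round, with $C^t(a)=\mathbf 1\{\hat\pi^t(a)>p(a)\}$. Then $\ip{C^t}{\hat\pi^t-p}=D_t$. Also
\[
D_{t+1}^2\ge D_t^2-2D_t\|\hat\pi^{t+1}-\hat\pi^t\|.
\]
By (S), the conditional expected increase of $W$ is at least $D_t-\delta-D_t/2\ge\delta/2$.

\emph{Replay, if $D_t\le3\delta$.} The phase lasts $k$ rounds. The environment simulates a second copy of the learner, started at $z$, against a fresh copy of $\mathcal E$. In each round it gives the simulated cost vector to the real learner. It then uses the real learner's seed from that round to advance the simulation. This is allowed, because every cost vector depends only on earlier seeds.

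The simulated run has exactly the law that defines $A$. By (M), the real and simulated strategies are at expected distance at most $\sigma$ throughout the phase, including at its end. We also have $D_t^2\le\sigma$, and $|a^2-b^2|\le2|a-b|$ for $a,b\in[0,1]$. The conditional expected increase of $W$ is therefore at least
\[
A-k\sigma-k\delta-\frac{2\sigma+\sigma}{4\eta}\ge A-\frac{3\sigma}\eta>0 .
\]

Thus each phase lasts at most $k$ rounds, and increases $W$ in conditional expectation by at least a fixed $\varepsilon>0$. Let $\tau\le t+k$ be the first phase boundary at or after $t$. At least $t/k$ phases precede it, so optional stopping gives $\E W_\tau\ge\varepsilon t/k$. Since $|W_\tau-W_t|\le(1+\delta)k+1/\eta$, we get $\E W_t\to\infty$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We identify a strategy on $\{0,1\}$ with the probability of action $1$.

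\paragraph{The game}
The cube $\{0,1\}^d$ contains an induced path, one in which only consecutive vertices are adjacent, with $\Omega(2^d)$ vertices \citep{abbott1988}. Such paths were used against fictitious play by \citet{anag2026}. Fix an induced path $P_3,\dots,P_\ell$ with $P_3=0$ and $d=O(\log\ell)$. Let $i_j$ be the coordinate in which $P_j$ and $P_{j+1}$ differ. Because the path is induced, $i_{j-1},i_j,i_{j+1}$ are distinct.

Put $\phi(P_j)=-j/\ell$, let $\phi=0$ at all other vertices, and extend $\phi$ multilinearly. At a point $(1-s)P_j+sP_{j+1}$ with $s\in[0,1]$, the following hold.
\begin{itemize}
\item[(i)] The derivative of $\phi$ in $s$ is $-1/\ell$.
\item[(ii)] Flipping coordinate $i_{j+1}$ changes $\phi$ by $(j-(j+1)s)/\ell$. This is at least $-1/\ell$, and is nonnegative when $s\le3/4$.
\item[(iii)] Flipping any coordinate other than $i_j,i_{j+1}$ increases $\phi$ by at least $1/\ell$, since it leads only to $P_{j-1}$ or to vertices off the path.
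\end{itemize}

There are $n=2d+2$ players: two teams $x,\tilde x\in[0,1]^d$, an observer $b$ and a switch $r$. Their common cost is $(\Lambda+3)/6$, where
\[
\Lambda=(1-r)\Big[\phi(x)+\phi(\tilde x)+\frac bn\sum_i(\tilde x_i-x_i)\Big]+r\Big[2+\frac1n\Big(b+\sum_i(x_i+\tilde x_i)\Big)\Big].
\]
This function is multilinear and takes values in $[-3,3]$. We have $\partial_r\Lambda\in[1,6]$, and the partial derivatives of the first bracket are at most $2$ in absolute value.

\paragraph{The learners}
Let $\psi$ be continuous and vanish outside $[1/3,2/3]$. On that interval, let it be a mean-zero triangle wave with slopes $\pm1/2$ and exactly $\lceil\sqrt\ell\rceil$ periods. Its period is $\lambda=1/(3\lceil\sqrt\ell\rceil)$. Its integral over any interval is at most $\lambda^2/32$ in absolute value, and its negative part has integral $\lambda/96$.

Let $\xi,\alpha>0$ be small, put $\eta=10\alpha$, and write $u=C(1)-C(0)$. Every player except the switch has a state $y\in[-1,2]$, and updates it by
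\[
y\leftarrow\clip_{[-1,2]}(y-6\alpha u).
\]
She plays $f_\xi(y)=(1-\xi)f(y)+\xi(y+1)/3$. Here $f=\clip_{[0,1]}$ for the first team and the observer, and $f=\clip_{[0,1]}+\psi$ for the second team.

The slopes of $f_\xi$ lie in $[\xi/3,3/2]$, so (S) holds. For (R), extend $f_\xi$ by $0$ below $-1$ and by $1$ above $2$, and let $F$ be a primitive of $f_\xi-q$. Clipping does not increase $F$. So one update increases $F$ by at most
\[
-6\alpha u(f_\xi(y)-q)+27\alpha^2.
\]
Since $F$ varies by at most $3$ on $[-1,2]$, (R) holds with $B=5$ and $\delta=\eta$. The update is nonexpansive in $y$, so (M) holds once $14\eta/\xi\le\sigma$.

The switch uses $r\leftarrow\clip_{[0,1]}(r-6\alpha'u)$ with $\alpha'=\alpha/(300n^2)$. After each update, with probability $\alpha'\sigma$ according to her seed, she \emph{restarts} at $r=1$. Condition (S) is clear. The potential $(r-q)^2$ bounds her expected regret by
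\[
\frac1{12\alpha'}+\Big(3\alpha'+\frac\sigma{12}\Big)k .
\]
For small $\alpha$, this is (R) with $B=250n^2$ and $\delta=\sigma/3$. Her update is nonexpansive for each seed, which gives (M).

\paragraph{One descent}
Let $T_0=\lceil3\ell^2/\alpha\rceil$. We claim that, from any state with $r=1$, if no restart occurs in the next $T_0$ rounds, then the Nash regret in those rounds is
\begin{equation}\label{eq:descent}
\Omega\big(T_0\,\ell^{-1/2}/n\big).
\end{equation}
We first prove this for $\xi=0$. Measure time in units of $1/\alpha$ rounds, so that each $y$ moves with velocity $-\partial\Lambda$, subject to clipping. Terms $o(1)$ refer to $\alpha\to0$ with $\ell$ fixed.

During the first $7n$ time units we have $1-r\le1/(7n)$. So every partial derivative of $\Lambda$ is at least $4/(7n)$, and all states $y$ reach $-1$. By time $300n^2+o(1)$ the switch reaches $0$, where she stays. In the meantime only the two players with index $i_3$ can move. They move identically and at speed at most $1/\ell$. For large $\ell$ they advance by less than $0.3$, so both teams remain at $P_3$.

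We now follow the first team while $b=0$. Stage $j$ starts with $x=P_j$ and ends when $x=P_{j+1}$. Call a player \emph{settled} if her state is the endpoint of $[-1,2]$ corresponding to her current action. We show inductively that, at the start of stage $j$, player $i_j$ is within $0.3$ of being settled, and all others except possibly $i_{j-1}$ are settled.

By (i), player $i_j$ moves at speed exactly $1/\ell$. She travels at most $2+o(1)$ during the stage, and at least $4/3-0.3>1$ before her state enters $[1/3,2/3]$. By (iii), player $i_{j-1}$ is settled by that time. By (ii), player $i_{j+1}$ stays settled until $s>3/4$, and then advances by at most $1/4+o(1)\le0.3$. This does not change her strategy. All other players stay settled by (iii). This completes the induction.

The second team has the same states as the first in every round. Indeed, if no state lies in $[1/3,2/3]$, the teams have equal strategies and hence equal updates. Otherwise that state belongs to $i_j$, and $s\in[1/3,2/3]$ in both teams. In both teams she then moves at speed $1/\ell$, and everyone else is settled and remains so.

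It follows that $\partial_b\Lambda=\psi(y_{i_j})/n$ during stage $j$. A full crossing of $[1/3,2/3]$ contributes $o(1)$ to the time integral of this quantity. So its integral over any time interval is at most
\[
\frac{2\ell}n\cdot\frac{\lambda^2}{32}+o(1)<1
\]
in absolute value. The observer's state therefore stays below $0$. By induction on the rounds, $b=0$ throughout, as assumed.

The observer's gain from a best response is the negative part of $\psi(y_{i_j})/(6n)$. Its time integral over one stage is $\ell\lambda/(576n)-o(1)=\Omega(\sqrt\ell/n)$. All $\ell-3$ stages finish by time $3\ell^2$. This proves \eqref{eq:descent} for $\xi=0$.

For $\xi>0$, each round perturbs the states by $O_\ell(\alpha\xi)$ and expands earlier errors by a factor $1+O_\ell(\alpha)$. Over $T_0$ rounds, the strategies and Nash gaps thus change by $O_\ell(\xi)$, uniformly in $\alpha$ and in the initial state. Choose $\xi$ small enough to preserve \eqref{eq:descent}. Then choose $\alpha$ small enough for all the requirements above.

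\paragraph{Conclusion}
The probability of a restart in $T_0$ given rounds is at most $\alpha'\sigma T_0\le1/2$. Starting with $r=1$ and taking $T=T_0$ proves (a).

For (b), each round has probability at least $\alpha'\sigma/2$ of containing a restart that is followed by $T_0$ rounds without one. The resulting intervals are disjoint. When $\sigma=\ell^{-2}$, the long-run average Nash gap is therefore
\[
\Omega\big(\alpha'\sigma T_0\,\ell^{-1/2}/n\big)=\Omega\big(\sigma^{1/4}/n^3\big).
\]
Finally, $n$ and $B$ are polylogarithmic in $\ell$. Part (a) with $\sigma$ arbitrarily small rules out any exponent above $1/4$ for $1/(\eta T)$, and part (b) rules it out for $\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:recall}}

(a) Take two copies as in (M). During the first $h$ rounds their strategies stay within $3\delta+2h\eta$. After that their stored costs agree, and the distance grows by a factor of at most $1+\eta$ per round. So (M) holds with $\sigma=e(3\delta+2h\eta)$, and Theorem~\ref{thm:main} applies.

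(b) Following a script until someone departs from it is a familiar way to sustain non-equilibrium play \citep[see, e.g.,][]{monnot2017}. Here the learner must remain safe although it forgets every departure.

Let $K=1/\eta$ and $P=16K$. In the coordination game, both players pay $1$ if their actions differ and $0$ otherwise. Let $(y_j)_{j\in\mathbb Z}$ have period $P$. One period consists of $7K$ zeros, then $\eta,2\eta,\dots,1$, then $7K$ ones, and then $1-\eta,\dots,0$. Let $Y_j=(y_j,1-y_j)$ be the cost vector against $y_j$.

Call round $t$ \emph{scripted} if $(C^{t-P+1},\dots,C^t)=(Y_{j-P+1},\dots,Y_j)$ for some $j$. In a scripted round the learner moves its strategy $x$ toward $y_{j+1}=y_{j-P+1}$ by $\eta$, or onto that point if it is closer. In any other round it takes the gradient step
\[
x\leftarrow\clip_{[0,1]}\big(x-\eta(C^t(1)-C^t(0))\big).
\]
Both maps are nonexpansive in $x$ and move it by at most $\eta$, so the learner has recall $P$.

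Consider the window of $P$ rounds that ends at a scripted round. Every fixed strategy costs $8K$ on it. In a round with cost vector $(0,1)$, either type of update gives $x^{t+1}\le\max(x^t-\eta,\eta)$. The symmetric statement holds for $(1,0)$. Rounds with these two vectors form at most three runs in the window, and there are fewer than $2K$ other rounds. The learner thus pays at most $3K+2K+\eta P=5K+16$. Its regret on the window is at most $16-3K\le-K$.

Now take any $k$ rounds from any initial state. Select the window ending at the last scripted round, then the window ending at the last scripted round before that window, and so on. At most one selected window is cut off by the start, and it contributes at most $P$ to the regret. The remaining rounds form stretches of gradient steps, at most one more than the number of complete windows. A stretch of length $k'$ contributes at most $K/2+\eta k'/2$, by the standard analysis of gradient descent. The total is at most $P+K/2+\eta k/2\le17/\eta+\eta k$, which is (R).

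Finally, start both players at $y_1$ with stored costs $Y_{2-P},\dots,Y_0$. Then both play $y_t$ in every round $t$. The Nash gap at $(y,y)$ is $y(1-2y)\ge3/32$ for $y\in[1/8,3/8]$. This occurs in at least $K/8$ rounds of each period, so the average gap over a period is at least $3/4096>1/1400$. \qed

\subsection{Proof of Proposition~\ref{prop:fw}}

The algorithm plays action $1$ with probability $\tilde x^t=(1-\mu)x^t+\mu/2$. It forms the importance-weighted estimate $\hat C^t$, and updates
\[
d^t=(1-\rho_t)d^{t-1}+\rho_t\hat C^t,\qquad x^{t+1}=(1-\eta_t)x^t+\eta_t\arg\min_{a\in\{0,1\}}d^t(a).
\]
For $n=m=2$, its parameters are $\eta_t=2^{-1/2}t^{-4/5}$, $\mu=\Theta(T^{-1/5})$ and $\rho_t=4(4\mu)^{1/3}t^{-8/15}$. Let $K=\lceil T^{4/5}\rceil$. For $T/2\le t\le T$, we have $\rho_t=\Theta(T^{-3/5})$ and $K\eta_t\in[2^{-1/2},2^{3/10}+o(1)]$.

The opponent plays $1/2$ in the first half of the rounds. She then plays as many pairs of blocks as fit, each consisting of $K$ rounds of $0.55$ followed by $K$ rounds of $0$. In any remaining rounds she plays $1/2$. The regret against action $0$ in these three kinds of round is $0$, $-0.1\tilde x^t$ and $\tilde x^t$, respectively.

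In the first block of a pair, the mean cost vector is $\bar c=(0.55,0.45)$. Put $e_t=\E\|d^t-\bar c\|_2^2$. The estimate $\hat C^t$ is unbiased and has second moment at most $4/\mu$, so
\[
e_t\le(1-\rho_t)e_{t-1}+4\rho_t^2/\mu .
\]
At the start of the block $e_t=O(\mu^{-2})$, because $\|\hat C^t\|_2\le2/\mu$ and all $\rho_t\le1$ for large $T$. After $T^{7/10}=o(K)$ rounds, $e_t=O(T^{-2/5})$. From then on, the minimizer of $d^t$ in each round is action $1$ with probability $1-o(1)$. At the end of the block, therefore,
\[
\E x^t\ge1-e^{-1/\sqrt2}-o(1)>\tfrac12 .
\]

We always have $x^{t+1}\ge(1-\eta_t)x^t$. So throughout the second block,
\[
\E\tilde x^t\ge\tfrac12\exp(-2^{3/10})-o(1)>\tfrac17 .
\]
Each pair contributes at least $(\frac17-\frac1{10})K$ to the expected regret, and there are $(1-o(1))T/(4K)$ pairs. The total exceeds $T/100$ for large $T$. \qed

\subsection{Auxiliary Lemmas}\label{app:examples}

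These lemmas verify the examples in Remark~\ref{rem:examples}. Their regret analyses are standard.

\begin{lem}
Let $d^t=(1-\rho)d^{t-1}+\rho C^t\in[0,1]^m$, and let $\pi^{t+1}$ be the Euclidean projection of $\pi^t-\alpha d^t$ onto the simplex. If $\eta=\alpha m/2\le\rho\le1$, this is an $(\eta,\,m/2+2,\,7\sqrt m\,\eta/\rho)$-learner.
\end{lem}

\begin{proof}
Each step has Euclidean length at most $\alpha\sqrt m$, which gives (S). The regret with respect to the vectors $d^t$ is at most $1/\alpha+\eta k$. Since $C^t-d^t=\frac{1-\rho}\rho(d^t-d^{t-1})$, summation by parts gives
\[
\sum_{t<k}\ip{C^t-d^t}{\pi^t-q}\le(2+\eta k)/\rho.
\]
So (R) holds with $\delta=2\eta/\rho$. For two copies, the difference of the estimates contracts by a factor $1-\rho$ per round. The Euclidean distance of the strategies therefore stays below $6\delta+\alpha\sqrt m/\rho$, which gives (M).
\end{proof}

The second example is a loss-based version of Exp3.S \citep{auer2002}. Let $m\ge2$ and $\alpha\le1/2$. The state is a strategy $\pi$ with all entries at least $\alpha^2/m$. The seed consists of independent standard exponential variables $E_1,\dots,E_m$. The action is $a=\arg\min_bE_b/\pi_b$, which has law $\pi$. Obtain $v$ from $\pi$ by multiplying entry $a$ by $\exp(-\alpha C(a)/\pi_a)$, and set
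\[
\bar v=v/\|v\|_1,\qquad \pi^+=(1-\alpha^2)\bar v+\alpha^2\mathbf 1/m .
\]

\begin{lem}
With $\eta=2\alpha$, this is an $(\eta,\,2\ln(m/\alpha^2),\,450m\eta)$ bandit learner.
\end{lem}

\begin{proof}
Let $\beta=\pi_a-v_a\le\min(\alpha,\pi_a)$. Then $\|\bar v-\pi\|=(1-\pi_a)\beta/(1-\beta)\le\alpha$, which gives (S).

We have $-\ln\|v\|_1\ge\beta\ge\alpha C(a)-\alpha^2/(2\pi_a)$. Hence for every action $b$,
\[
\E\ln\pi_b^+-\ln\pi_b\ge\alpha\big(\ip C\pi-C(b)\big)-\alpha^2(2+m/2).
\]
Summing over rounds gives (R) with $\delta=m\eta$.

For (M), consider copies $\pi,\pi'$ at distance $D$. Both draw $a$ with probability
\[
\Big(\sum_b\max(\pi_b/\pi_a,\pi'_b/\pi'_a)\Big)^{-1}\ge\frac{\min(\pi_a,\pi_a')}{1+D}.
\]
So they draw different actions with probability at most $2D$, and in that case $\|\bar v-\bar v'\|\le D+2\alpha$.

Suppose both draw $a$, which has probability at most $\min(\pi_a,\pi_a')$. The identity $\bar v=v+\beta\bar v$ gives
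\[
(1-\alpha)\|\bar v-\bar v'\|\le D+|\beta-\beta'|.
\]
The derivative of $x\mapsto x(1-e^{-\alpha C(a)/x})$ lies in $[0,\alpha/x]$. So $|\beta-\beta'|\le\alpha|\pi_a-\pi_a'|/\min(\pi_a,\pi_a')$. Altogether,
\[
\E\|\pi^+-\pi'^+\|\le\frac{(1+2\alpha)D}{1-\alpha}+4\alpha D\le(1+5\eta)D .
\]
Over $1/\eta$ rounds the expected distance stays below $3e^5\delta\le450m\eta$.
\end{proof}

Taking $\alpha=(mT)^{-1/2}$ gives the bounds stated in Remark~\ref{rem:examples}.

\section{Analysis for Markov potential game}

\subsection{Proof of Theorem~\ref{thm:mpg}}

Let $Q_i^\pi(s,a)$ be the expected total cost of player $i$ from state $s$, when she first plays $a$ and all other actions follow $\pi$. Both $Q_i^\pi$ and $d^\pi$ lie in $[0,1/\kappa]$. We use the performance difference identity \citep[see][]{agarwal2021,leonardos2022}:
\begin{equation}\label{eq:pdl}
V_i^\pi-V_i^{\pi_i',\pi_{-i}}=\sum_sd^{\pi_i',\pi_{-i}}(s)\,\ip{Q_i^\pi(s,\cdot)}{\pi_i(s)-\pi_i'(s)}.
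\end{equation}
It follows by telescoping the state values of $\pi$ along an episode of $(\pi_i',\pi_{-i})$.

We apply Proposition~\ref{prop:general} to the $N=nS$ learners, with
\[
\Psi=\Phi/H^2,\qquad g_{i,s}(\pi)=d^\pi(s)\,Q_i^\pi(s,\cdot)/H^2 .
\]
Changing one player at a time writes $\Phi$, up to a constant, as a sum of differences of value functions. So $\Phi$ is smooth, and \eqref{eq:pdl} shows that the vectors $g_{i,s}$ give the directional derivatives of $\Psi$. Their entries lie in $[0,1]$ because $H\ge1/\kappa$.

\emph{Smoothness.} Couple episodes under $\pi$ and $\pi'$. Realize each stopping decision by a common coin of bias $\kappa$, followed by a residual coin. The probability that the common coins allow step $h$, and that the joint actions have differed by that step, is at most $(1-\kappa)^h(h+1)\Delta(\pi,\pi')$. Summing over $h$ shows that $d^\pi(s)$ and $Q_i^\pi(s,a)$ each change by at most $\Delta(\pi,\pi')/\kappa^2$. Thus \eqref{eq:lip} holds with $L=2/\kappa$.

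\emph{Feedback.} Define $C_{i,s}^t(a)$ as the report that learner $(i,s)$ would receive if it drew $a$, with all other randomness of the episode held fixed. This vector has entries in $[0,1]$ and does not depend on that learner's current seed. The learner observes its entry at the action actually drawn.

The conditional mean of this vector is obtained from $g_{i,s}(\pi^t)$ by truncating both $d^{\pi^t}$ and $Q_i^{\pi^t}$ after $H$ steps. The error in each entry is at most
\[
\frac{2(1-\kappa)^H}{\kappa^2H^2}\le2e^{-\kappa H}\le\sigma .
\]

\emph{Nash gap.} Since $d^\pi(s)\ge\mu_0(s)$, we have $d^{\pi_i',\pi_{-i}}(s)\le D_\infty d^\pi(s)$. By \eqref{eq:pdl}, the Nash gap of $\pi$ is at most $D_\infty H^2\sum_{i,s}G_{i,s}(\pi)$. Proposition~\ref{prop:general} now gives
\[
\E[\NR(T)]\le\frac{122\,D_\infty H^2n^2S^2}\kappa\,\sqrt B\,\Big(\sigma+\frac1{\eta T}\Big)^{1/4}T ,
\]
which is the claimed bound. \qed

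\subsection{Proof of Proposition~\ref{prop:mpg}}

Play starts in state $1$. If the two actions differ there, the cost is $1/2$ and the episode stops. Otherwise the cost is $0$, and the episode either stops or moves to state $2$, each with probability $1/2$. In state $2$ the cost is $1$ if the actions differ and $0$ otherwise, and the episode stops.

Let the learner play action $1$ with probabilities $p$ and $q$ in the two states. Against an opponent who always plays $1$, its value is $(1-pq)/2$. Against one who always plays $0$, its value is $(1-(1-p)(1-q))/2$. Since $pq(1-p)(1-q)\le1/16$, one of these values is at least $3/8$.

In episode $t\ge2$, the opponent uses whichever of these two policies is worse for $\pi^{t-1}$. In the first episode she uses either one. For $t\ge2$, the learner's value is then at least
\[
\frac38-\frac12\sum_s\|\pi^t(s)-\pi^{t-1}(s)\| .
\]
In every episode, the values of the learner's two constant pure policies sum to $1/2$. So one of them has expected total value at most $T/4$, and subtracting gives the claim. \qed

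\end{document}
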